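\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\emv}{\mathrm{em}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{value}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\stay}{\mathtt{stay}}
\newcommand{\rand}{\mathtt{rand}}
\newcommand{\comp}{\mathtt{composite}}

\title{\textbf{Online Surge Pricing via Pairwise Overlaps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We give short, self-contained proofs of the main results of Fiat, Mansour and Shultz on surge pricing for taxicabs.

Their online theorem concerns $k$ locations at unit distances and a demand sequence, fixed in advance, that never puts more than a known fraction $1/\rho$ of the demand at one location. It states that the best competitive ratio for social welfare is $\Theta(\sqrt{\rho/k})$. We prove the positive part by comparing both the offline optimum and their randomized algorithm with one quantity, a discounted sum of overlaps between pairs of demand vectors. No structural information about optimal schedules is needed, and the guarantee improves from $\frac1{2e}\sqrt{\rho/k}$ to $\frac12\sqrt{\rho/k}$. We also prove the matching impossibility result.

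Their two pricing theorems, for continuous and for discrete supply in any finite metric, are derived from a single longest path computation. This includes uniqueness of the induced supply in the continuous setting and truthful reporting of passenger values in the discrete setting.

\section{Introduction}

A ride sharing platform cannot order its drivers around. It can only post prices and let the drivers respond. Fiat, Mansour and Shultz \cite{FMS} asked which movements of supply can be brought about in this way, and how much welfare a platform can secure without knowing future demand.

Their main technical result is a tight competitive ratio for the second question. Its algorithm relies on their answer to the first. We prove both, using neither their lemmas nor any theorem on duality or market equilibria. Standard flow, matching and shortest path algorithms are invoked only for running times.

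\subsection{Surge Prices and Passenger-Taxicab Equilibria}

There are two pricing theorems, both for arbitrary finite metrics.
\begin{itemize}
\item If taxicabs are infinitesimal and demand ignores prices, then there are prices whose only equilibrium supply is the demand itself (\cite[Theorem 3.8]{FMS}; Theorem~\ref{thm:cont} here).
\item If taxicabs are discrete and passengers have private values, then there are equilibrium prices that maximize welfare and make truthful reports a dominant strategy (\cite[Theorem 4.7]{FMS}; Theorem~\ref{thm:disc} here).
\end{itemize}
In both cases the prices take polynomial time to compute. The original proofs build two auxiliary unit demand markets and import results on their Walrasian prices. We instead set the price at $v$ to the most that can be gained by releasing one taxicab from $v$ and rerouting.

\subsection{Maximizing Social Welfare Online}

Suppose that there are $k$ locations, all distances are $1$, and no location ever holds more than $1/\rho$ of the demand. The algorithm of \cite{FMS} mixes two rules. One spreads the supply evenly and never moves it. The other moves the supply onto the current demand with probability $p=\sqrt{\rho/k}$ at each step.

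The analysis in \cite{FMS} first makes the optimal schedule ``lazy'', then proves monotonicity properties of lazy schedules, and then bounds a truncated form of the supply over sliding windows. We replace all of this by one observation: \emph{at any location, the demand at every time other than the peak equals its overlap with the peak demand.} Over $T$ steps this leads to
\[
\opt\le 1+pT+Z,\qquad \rand\ge 1+pZ,\qquad \stay\ge p^2T ,
\]
where $\stay$ and $\rand$ are the expected welfares of the two rules and $Z$ is a discounted sum of pairwise overlaps. Hence $\stay+\rand\ge p\cdot\opt$. This is \cite[Theorem 5.10]{FMS}, improved by a factor of $e$ (Theorem~\ref{thm:online}). Tightness up to a constant is Theorem~\ref{thm:imposs}. We do not revisit the extensions in \cite{FMS} to other distances and to bounded drift.

\subsection{Related Work}

The model, the online algorithms, and the birthday paradox instance used for the impossibility result all come from \cite{FMS}. We know of no other analysis of their online algorithm. The bound on the optimum by pairwise overlaps, and its use here, are our contribution. The inequality behind it is a weighted form of the Bonferroni inequality $n\le 1+\binom n2$.

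Our pricing proofs are assembled from classical ideas. Defining prices by longest paths goes back to Rockafellar \cite{Roc} and Rochet \cite{Rochet}. Li and Lin \cite{LL} use such paths to treat clearing prices in matching markets without duality. Uniqueness by adding two best response inequalities is the usual monotonicity argument for traffic equilibria \cite{Smith}, which Jalota and Tsao \cite{JT} apply to driver allocations. That minimal clearing prices are Vickrey--Clarke--Groves (VCG) payments is due to Leonard \cite{Leo}; see also Kern, Manthey and Uetz \cite{KMU}. We prove the case that we need.

Ma, Fang and Parkes \cite{MFP} obtain equilibrium prices from min cost flows and linear programming duality, in a multi-period model where future demand is known.

\section{Model and Notation}

We work in the model of \cite{FMS}. Let $V$ be a set of $k$ vertices with metric $\ell$. Write $x\cdot y=\sum_v x_vy_v$ and $\xi^+=\max(\xi,0)$, and let $e_v$ be the unit vector at $v$.

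\subsection{The Continuous Passenger-Taxicab Setting}

Supplies and demands are probability vectors on $V$. A \emph{flow} from $s$ to $s'$ is a nonnegative matrix $f$ with row sums $s$ and column sums $s'$. Its cost is $\emv(f)=\sum_{u,v}f(u,v)\ell_{u,v}$, and $\emv(s,s')$ is the least cost of such a flow.

Given demand $d$ and new supply $s'$, a taxicab arriving at $v$ finds a passenger with probability $\pi_v=\min(1,d_v/s'_v)$. If $s'_v=0<d_v$ then $\pi_v=1$. If $s'_v=d_v=0$, any value in $[0,1]$ may be used. Under surge prices $r\ge0$ the \emph{expected payment} at $v$ is $q_v=\pi_vr_v\le r_v$, and driving from $u$ to $v$ has utility $q_v-\ell_{u,v}$.

\begin{definition}\label{def:eq}
A flow $f$ is a \emph{best response} to $y\in\mathbb R^V$ if $f(u,v)>0$ implies $y_v-\ell_{u,v}=\max_w(y_w-\ell_{u,w})$. Prices $r$ are in \emph{passenger-taxicab equilibrium}, and \emph{induce} $s'$, if every min cost flow from the current supply $s$ to $s'$ is a best response to the expected payments $q$.
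\end{definition}

\subsection{The Discrete Passenger-Taxicab Setting}

Now $s_v$ counts the taxicabs at $v$, and flows are integral. Each of finitely many passengers $b$ has a location $\loc(b)$ and a value $\val(b)\ge0$. Her utility is $\val(b)-r_{\loc(b)}$ if she is served and $0$ otherwise.

The demand $d_v$ is the number of passengers at $v$ of value at least $r_v$. Of these, the $\min(s'_v,d_v)$ most valuable are served, with ties broken arbitrarily. Expected payments are defined as before. An equilibrium must satisfy Definition~\ref{def:eq}, and must also serve every passenger whose value exceeds her price and none whose value is below it. Social welfare is the total value served minus $\emv(s,s')$.

\subsection{Online Setting}

Return to the continuous setting. The \emph{overlap} of two vectors is $\ds(x,y)=\sum_v\min(x_v,y_v)$, so supply $x$ serves an amount $\ds(x,y)$ of demand $y$. At each time $t=1,\dots,T$ an online algorithm sees the demand $d^t$ and then chooses the supply $s^t$. Its welfare is
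\[
\sw(s,d)=\sum_{t=1}^T\ds(s^t,d^t)-\sum_{t=2}^T\emv(s^{t-1},s^t).
\]
The first supply is chosen at no charge, and later ones are induced by prices. Let $\opt(d)=\max_s\sw(s,d)$. An algorithm is \emph{$c$-competitive} if its expected welfare is at least $c\cdot\opt(d)$ for every fixed demand sequence $d$.

\section{The Continuous Passenger-Taxicab Setting}\label{sec:cont}

We first prove two lemmas that hold in both settings. The first adds up the utilities of the taxicabs, and the second constructs the prices.

\begin{lemma}\label{lem:br}
Let the flow $f$ from $s$ to $s'$ be a best response to $y$.
\begin{enumerate}
\item[(a)] Every flow $g$ from $s$ to any supply $x$ has $y\cdot x-\emv(g)\le y\cdot s'-\emv(f)$.
\item[(b)] If $q\le y$, with equality wherever $s'_v>0$, then every min cost flow from $s$ to $s'$ is a best response to $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
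\[
y\cdot x-\emv(g)=\sum_{u,v}g(u,v)(y_v-\ell_{u,v})\le\sum_us_u\max_w(y_w-\ell_{u,w}),
\]
with equality exactly when $g$ is a best response to $y$. The flow $f$ attains this bound, which gives (a). A min cost flow to $s'$ costs no more than $f$, so it attains the bound too. It remains a best response when payments are lowered at vertices that it does not use.
\end{proof}

\begin{lemma}\label{lem:path}
Given a min cost flow $f$ from $s$ to $s'$ and a vector $a\in\mathbb R^V$, one can compute in polynomial time a vector $r\ge a$ such that:
\begin{enumerate}
\item[(a)] $f$ is a best response to $r$.
\item[(b)] In the discrete setting, for every $v$ with $s'_v>0$ there are a vertex $w$ and a flow $g$ from $s$ to $s'-e_v+e_w$ with $\emv(f)-\emv(g)+a_w=r_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $f(u,v)>0$ and $w\ne v$, draw an arc $v\to w$ with \emph{gain} $\ell_{u,v}-\ell_{u,w}$. To reroute $\epsilon$ along this arc is to transfer $\epsilon$ from $f(u,v)$ to $f(u,w)$. This moves $\epsilon$ of the new supply from $v$ to $w$ and saves $\epsilon$ times the gain.

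The arcs of a simple path or cycle draw on distinct entries of $f$. So we can reroute along all of them at once, with small $\epsilon>0$ in the continuous setting and $\epsilon=1$ in the discrete one. Rerouting around a cycle leaves $s'$ unchanged, so no cycle has positive gain. Therefore
\[
r_v=\max\{\mathrm{gain}(Q)+a_w:\ w\in V,\ Q\text{ a possibly empty walk from $v$ to $w$}\}
\]
is attained by a simple path, and the Bellman--Ford algorithm computes it.

The empty walk gives $r\ge a$. Prepending an arc to the best walk from $w$ gives $r_v\ge\ell_{u,v}-\ell_{u,w}+r_w$ whenever $f(u,v)>0$, which is (a). Rerouting one unit along the best path from $v$ gives (b).
\end{proof}

\begin{theorem}\label{thm:cont}
In the continuous setting, for every metric, supply $s$ and demand $d$, one can compute in polynomial time surge prices that induce $d$ and induce no other supply.
\end{theorem}

\begin{proof}
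Apply Lemma~\ref{lem:path} to a min cost flow $f$ from $s$ to $d$, with $a_v=1$ for all $v$. When $s'=d$ we have $q_v=r_v$ wherever $s'_v>0$, so $r$ induces $d$ by Lemma~\ref{lem:br}(b).

Suppose that $r$ induces $s'$, with min cost flow $f'$ and expected payments $q$. Two uses of Lemma~\ref{lem:br}(a) give
\[
r\cdot d-\emv(f)\ge r\cdot s'-\emv(f'),\qquad q\cdot s'-\emv(f')\ge q\cdot d-\emv(f).
\]
Their sum is $\sum_v(r_v-q_v)(d_v-s'_v)\ge0$. A term with $s'_v<d_v$ vanishes because $q_v=r_v$. A term with $s'_v>d_v$ is negative because $\pi_v<1$ and $r_v>0$. Hence $s'\le d$, and since both vectors sum to one, $s'=d$.
\end{proof}

Any supply $\alpha$ whose support lies in that of $d$ can also be induced, as in \cite[Theorem 3.9]{FMS}. Compute $r$ from a min cost flow from $s$ to $\alpha$, multiply $r_v$ by $\max(1,\alpha_v/d_v)$ wherever $\alpha_v>0$, and apply Lemma~\ref{lem:br}(b) with $y$ the original $r$.

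\section{The Discrete Passenger-Taxicab Setting}

An \emph{outcome} $(g,C)$ consists of a flow $g$ from $s$ to some $x$ and a set $C$ of served passengers, at most $x_v$ of them at each $v$. Its welfare is $\sum_{c\in C}\val(c)-\emv(g)$.

Take an optimal outcome $(f,A)$, with new supply $s'$ and welfare $W$. It can be found as a maximum weight matching of taxicabs to passengers, where a weight is value minus distance and unmatched taxicabs stay put. Values are nonnegative, so by enlarging $A$ we may assume that no vertex has both an idle taxicab and an unserved passenger. By optimality, $f$ is a min cost flow from $s$ to $s'$.

Let $a_v$ be the highest value of an unserved passenger at $v$, or $0$ if there is none. The surge prices are the vector $r\ge a$ of Lemma~\ref{lem:path}. Let $W_{-b}$ be the best welfare of an outcome that does not serve $b$.

\begin{lemma}\label{lem:release}
If a taxicab is idle at $v$, then $r_v=0$. If $b\in A$ is at $v$, then $W_{-b}\ge W-\val(b)+r_v$, and in particular $\val(b)\ge r_v$.
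\end{lemma}

\begin{proof}
Suppose that a taxicab at $v$ is idle, or has been made idle by dropping $b$. Use Lemma~\ref{lem:path}(b) to move one unit of new supply from $v$ to $w$, and serve the best passenger at $w$ outside $A$, if there is one. This raises the welfare by $r_v$. The result has welfare $W+r_v$ in the first case. In the second it has welfare $W-\val(b)+r_v$ and does not serve $b$. Neither welfare can exceed $W$.
\end{proof}

\begin{lemma}\label{lem:disceq}
The prices $r$ are in passenger-taxicab equilibrium, with new supply $s'$ and served set $A$.
\end{lemma}

\begin{proof}
At $v$, members of $A$ have value at least $r_v$ and the others have value at most $a_v\le r_v$. Moreover $A$ contains either $s'_v$ passengers at $v$ or all of them. So $A$ is the set served at prices $r$, and the conditions on passengers hold. (Breaking ties differently gives another optimal outcome with the same $f$, $a$ and $r$.)

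Where $s'_v>0$, either no taxicab is idle and $\pi_v=1$, or $r_v=0$. In both cases $q_v=r_v$, so Lemma~\ref{lem:br}(b) applies.
\end{proof}

\begin{lemma}\label{lem:truth}
If the outcome and prices are computed from reported values, then reporting her true value is a dominant strategy for every passenger.
\end{lemma}

\begin{proof}
Fix any reports, and for now let $\val$, $W$ and $W_{-b}$ refer to them. Put $\eta_c=\val(c)-r_{\loc(c)}$, which is nonnegative on $A$ and nonpositive off $A$. Let $b\in A$. An outcome $(g,C)$ with new supply $x$ and $b\notin C$ has welfare at most
\[
\sum_{c\in C}\eta_c+r\cdot x-\emv(g)\ \le\sum_{c\in A\setminus\{b\}}\eta_c+r\cdot s'-\emv(f)\ =\ W-\eta_b .
\]
The first bound uses $r\ge0$, the inequality uses Lemma~\ref{lem:br}(a), and the equality holds because taxicabs are idle only where the price is zero. Together with Lemma~\ref{lem:release}, this shows that $b$ pays exactly $W_{-b}-(W-\val(b))$. If $b\notin A$, then she pays nothing and $W=W_{-b}$.

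In either case her true utility is $\widehat W-W_{-b}$, where $\widehat W$ is the welfare of $(f,A)$ evaluated with her true value and the reports of the others. Her report does not affect $W_{-b}$, and a true report makes the algorithm maximize $\widehat W$.
\end{proof}

Any choice of prices and new supply yields an outcome, so none has welfare above $W$. With Lemmas~\ref{lem:disceq} and~\ref{lem:truth}, this proves the following.

\begin{theorem}\label{thm:disc}
In the discrete setting, for every metric, supply and set of passengers, one can compute in polynomial time surge prices and a new supply that are in passenger-taxicab equilibrium and maximize social welfare. Reporting true values to this computation is a dominant strategy for the passengers.
\end{theorem}

\section{Optimal Competitive Online Algorithms}

In this section $\ell_{u,v}=1$ for all $u\ne v$. A cheapest flow from $x$ to $y$ then leaves $\min(x_v,y_v)$ in place at each $v$ and moves the rest, so
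\begin{equation}\label{eq:em}
\emv(x,y)=\sum_v(y_v-x_v)^+=1-\ds(x,y).
\end{equation}
We assume that $d^t_v\le1/\rho$ for all $t$ and $v$, where $\rho\in[1,k]$ is known. Taking $\rho=1$ imposes no restriction. The algorithms of \cite{FMS} are as follows.
\begin{description}
\item[$\stay$:] Keep supply $1/k$ at every vertex.
\item[$\rand(p)$:] Start with $s^1=d^1$. At each later time, independently, \emph{update} to $s^t=d^t$ with probability $p$, and otherwise keep $s^t=s^{t-1}$.
\item[$\comp(p)$:] Run $\stay$ or $\rand(p)$, chosen by one fair coin.
\end{description}
Theorem~\ref{thm:cont} implements an update. Zero prices keep the supply where it is, since staying is then the only best response.

\subsection{Social Welfare Maximization at Unit Distances}

\begin{lemma}\label{lem:pairs}
For supply and demand sequences of any length,
\[
\sw(s,d)\le1+\sum_{\tau<t}\ds(d^\tau,d^t).
\]
\end{lemma}

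\begin{proof}
Fix a vertex $v$, and let $m$ be a time at which $d^t_v$ is largest. The demand served at $v$ at a time $t\ne m$ is at most $d^t_v=\min(d^m_v,d^t_v)$. At time $m$ it is at most $s^m_v$, which is at most the initial supply at $v$ plus all later increases. Hence
\[
\sum_t\min(s^t_v,d^t_v)\le s^1_v+\sum_{t\ge2}(s^t_v-s^{t-1}_v)^++\sum_{\tau<t}\min(d^\tau_v,d^t_v).
\]
Sum over $v$ and use \eqref{eq:em}.
\end{proof}

For $0<p\le1$ define
\[
Z=\sum_{1\le\tau<t\le T}(1-p)^{t-\tau}\,\ds(d^\tau,d^t).
\]

\begin{lemma}\label{lem:opt}
$\opt(d)\le1+pT+Z$.
\end{lemma}

\begin{proof}
Cut the time line between each two consecutive times, independently with probability $p$. Apply Lemma~\ref{lem:pairs} to an optimal schedule on each piece, and discard the movement costs across the cuts. The expected number of pieces is at most $1+pT$, and times $\tau<t$ lie in the same piece with probability $(1-p)^{t-\tau}$. Take expectations.
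\end{proof}

\begin{lemma}\label{lem:rand}
The expected welfare of $\rand(p)$ is at least $1+pZ$.
\end{lemma}

\begin{proof}
The first step earns $1$, and we count it as an update. A step $t\ge2$ earns $\ds(s^{t-1},d^t)$ if it does not update. If it does, it earns $1-\emv(s^{t-1},d^t)$, which is the same amount by \eqref{eq:em}. Now $s^{t-1}=d^\tau$, where $\tau$ is the last update before $t$. Each $\tau<t$ is the last update with probability at least $p(1-p)^{t-\tau}$. Sum over $\tau$ and $t$.
\end{proof}

\begin{theorem}\label{thm:online}
For unit distances and demands at most $1/\rho$ per vertex, the algorithm $\comp(\sqrt{\rho/k})$ is $\frac12\sqrt{\rho/k}$-competitive.
\end{theorem}

\begin{proof}
Let $p=\sqrt{\rho/k}$. Since $\rho d^t_v\le1$ and $\rho\le k$, we have $\min(1/k,d^t_v)\ge(\rho/k)d^t_v$. Summing over $v$ and $t$ shows that $\stay$ earns at least $p^2T$. By Lemmas~\ref{lem:rand} and~\ref{lem:opt}, the expected welfare of $\comp(p)$ is at least
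\[
\tfrac12\,(p^2T+1+pZ)\ \ge\ \tfrac p2\,(1+pT+Z)\ \ge\ \tfrac p2\,\opt(d).\qedhere
\]
\end{proof}

\subsection{Impossibility Result}

The instance below is that of \cite[Theorem 5.11]{FMS}, with explicit constants.

\begin{theorem}\label{thm:imposs}
For unit distances and demands at most $1/\rho$ per vertex, no online algorithm, randomized or not, has a competitive ratio greater than $18\sqrt{\rho/k}$.
\end{theorem}

\begin{proof}
Let $N=\lfloor k/\lceil\rho\rceil\rfloor\ge k/(4\rho)$. Fix $N$ demand vectors with disjoint supports of size $\lceil\rho\rceil$, each with largest entry $1/\rho$. Draw every $d^t$ from them uniformly and independently.

Since $\min(s^t_v,d^t_v)\le\min(s^{t-1}_v,d^t_v)+(s^t_v-s^{t-1}_v)^+$, a step $t\ge2$ earns at most $\ds(s^{t-1},d^t)$. For an online algorithm $s^{t-1}$ is independent of $d^t$, and its overlaps with the $N$ vectors sum to at most $1$. So the expected online welfare is at most $1+T/N$.

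Let $n=\lceil\sqrt N\rceil+1\le3\sqrt N$, let $T$ be a multiple of $n$, and split time into blocks of length $n$. Offline, hold the supply throughout each block at that block's most frequent demand vector. Getting there costs at most $1$. So each block nets at least $0$, and at least $1$ if some vector repeats in it. The probability of no repeat is
\[
\prod_{j=1}^{n-1}(1-j/N)\le e^{-n(n-1)/(2N)}\le e^{-1/2}<2/3.
\]
Thus the expected optimum is at least $T/(9\sqrt N)$. A $c$-competitive algorithm therefore satisfies $cT/(9\sqrt N)\le1+T/N$. Letting $T\to\infty$ gives $c\le9/\sqrt N\le18\sqrt{\rho/k}$.
\end{proof}

\section{Discussion}

Working with overlaps also repairs a step of the original analysis. Lemma~5.9 of \cite{FMS} asserts that $\rand(p)$ earns at least $p(1-p)^n\sum_{t,v}g^t_v$ in expectation, where $g^t_v$ is the largest demand at $v$ in the $n$ steps before $t$. This counts supply at $v$ even when there is no demand there to serve. Take $k=T=9$, $p=1/3$ and $n=3$, and let all the demand visit each vertex once. The asserted bound is $56/27$, whereas $\opt(d)\le1$ by Lemma~\ref{lem:pairs}. Theorem~\ref{thm:online} shows that the theorem drawn from that lemma is nevertheless true.

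We have not tried to optimize the constant in Theorem~\ref{thm:imposs}, and we do not determine the best constant in front of $\sqrt{\rho/k}$.

\end{document}
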